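\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Sharp and Dimension-Free Convergence Rates\\ for Whittle Index Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast Whittle index policy approaches Whittle's relaxation when a fraction $\alpha$ of $N$ restless bandits is activated at each step. Gast, Gaujal and Yan proved an exponential rate when the state space is finite and the mean field dynamics has a non-singular global attractor. We remove finiteness and non-singularity, and we determine the rate. Let $v$ be the relaxed value per bandit as a function of the budget, and let $G$ be a standard Gaussian variable. Consider uniformly ergodic, indexable bandits on any standard Borel space. If the fixed point is globally exponentially stable, the policy earns at least $\E\,v(\alpha+CG/\sqrt N)$ per bandit, where $C$ depends only on the ergodicity and stability constants. Under a transversality condition and a noise condition, no policy earns more than $\E\,v(\alpha+cG/\sqrt N)$. The rate is then exponential exactly when $v$ is affine near $\alpha$. The total gap has constant order when the index has a positive continuous density at the threshold, and every polynomial order below $\sqrt N$ occurs. A guarded version of the policy needs only local stability.
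\end{abstract}

\section{Introduction}

In a restless bandit problem, a decision maker observes $N$ Markov processes, called bandits, and activates a fraction $\alpha$ of them at each step. The reward and the transition of a bandit depend on whether it is active, and the aim is to maximize the long-run average reward. Exact optimization is intractable in general \cite{PT}. Whittle \cite{Whittle} proposed to impose the budget only on average. This relaxation bounds the optimal reward from above and, for indexable bandits, attaches an index to each state. Whittle index policy (WIP) activates the bandits with the largest indices. We call \emph{gap} of a policy the difference between the relaxed bound and its reward, both summed over the $N$ bandits.

Weber and Weiss \cite{WW} showed, in continuous time, that the gap of WIP is $o(N)$ when the mean field dynamics has a globally attracting fixed point. Verloop \cite{Verloop} extended this to other priority policies. Gast, Gaujal and Yan \cite[Theorem~3.2]{GGY} proved that the gap is at most $be^{-cN}$ if the state space is finite, the attraction is uniform and the fixed point is non-singular. They gave a singular example with a gap of order $\sqrt N$, and left the general singular case open.

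Later work has weakened several of these hypotheses. Indexability is removed in \cite{GGYLP} by using priorities derived from a linear program. Hong, Xie, Chen and Wang obtain a gap $O(\sqrt N)$ with no attractor assumption \cite{HongID}. Their two-set policy has an exponentially small gap under non-degeneracy and local stability \cite{HongExp}. Related guarantees hold for model predictive control \cite{GN}, and a bounded gap is known for non-degenerate, locally stable weakly coupled MDPs \cite{HongWC}. For a fixed finite horizon, degenerate instances are treated in \cite{YWY} through a Gaussian approximation.

All of these results concern a fixed finite state space. In the average-reward setting, the fast rates come from a neighborhood of the fixed point on which the dynamics is affine. This neighborhood typically shrinks as the number of states grows, and on a continuous state space it need not exist. Yet many models in which Whittle indices are used have very many or infinitely many states \cite{NM}.

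\subsection*{Contributions}

We show that the hard budget constraint costs as much as a Gaussian perturbation of the budget in the relaxed problem. Let $v(\beta)$ be the relaxed value per bandit at budget $\beta$, and let $G$ be a standard Gaussian variable. Theorems~\ref{th:main} and~\ref{th:converse} give, for every $N$,
\begin{equation}\label{eq:sandwich}
\E\,v\Big(\alpha+\frac{CG}{\sqrt N}\Big)\le\frac{V^{(N)}_{\rm WIP}}N\le\frac{V^{(N)}_{\rm opt}}N\le\E\,v\Big(\alpha+\frac{cG}{\sqrt N}\Big).
\end{equation}
The state space is any standard Borel space, and the kernels and rewards are only measurable. On a finite state space, the hypotheses of the first inequality follow from those of \cite{GGY}, without non-singularity. To our knowledge, \eqref{eq:sandwich} is the first characterization of this kind. It improves on earlier results in four ways.
\begin{itemize}
\item The constant $C$ depends only on two numbers that measure ergodicity and stability. The number of states, the spacing of the indices and the distance to a singular point do not enter it.
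\item A single formula gives the exponential rate of \cite{GGY}, the order $\sqrt N$ at a singular point, the constant order for a continuously distributed index, and every other polynomial order below $\sqrt N$.
\item The last inequality holds for all policies. Under its hypotheses, an exponential rate is possible only if $v$ is affine near $\alpha$.
\item If the fixed point is only locally stable, the first inequality holds for a guarded version of WIP. This takes the exponential rate without a global attractor, due to \cite{HongExp}, to general state spaces, and replaces it by the correct rate when non-degeneracy fails.
\end{itemize}

The proof for WIP has two ingredients. Convex duality bounds the loss in one step by a second difference of $v$, evaluated at the Kolmogorov distance between the empirical and stationary laws of the index. We then prove that this distance is sub-Gaussian at scale $1/\sqrt N$, uniformly in time. The difficulty is that stability is assumed in total variation, whereas an empirical measure may always be at distance $1$ from the fixed point. A separation argument replaces it by a measure that is close to the fixed point and that WIP treats in almost the same way for a bounded time.

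We borrow the recovery step of the guarded policy from the ID policy of \cite{HongID}. The idea of combining a local priority rule with a steering rule comes from \cite{HongExp}. The empirical process inequalities that we use are classical \cite{LT}. A spectrum of exponents like that of Section~\ref{sec:examples} was found for the multisecretary problem, where the values are independent, by Besbes, Kanoria and Kumar \cite{BKK}.

\subsection*{Organization of the paper}

Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} states the results and outlines their proofs. Section~\ref{sec:examples} verifies the hypotheses and computes the rate for several families of bandits. The complete proofs are in the appendices.

\section{The restless bandit model on a general state space}\label{sec:model}

We describe the model, then the index, and finally the relaxed value as a function of the budget.

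\subsection{Model description}

The parameters are a standard Borel space $\X$, Markov kernels $P^0,P^1$ on $\X$, bounded measurable rewards $R^0,R^1$, a budget $\alpha\in(0,1)$ and an integer $N$.
\begin{enumerate}
\item Bandit $n$ has state $S_n(t)\in\X$ and receives an action $a_n(t)\in\{0,1\}$. The initial states are arbitrary.
\item Exactly $\alpha N$ bandits are activated at each step. If $\alpha N$ is not an integer, the budget is $\lfloor\alpha N\rfloor$ or $\lceil\alpha N\rceil$ with mean $\alpha N$, drawn independently of the states and of the past, as in \cite[Section~4.4]{GGY}.
\item A bandit in state $x$ with action $a$ earns $R^a(x)$ and moves according to $P^a(x,\cdot)$, independently of the others.
\end{enumerate}
Policies may be randomized and depend on the history. We write $V^{(N)}_\pi$ for the lower limit of $\frac1T\sum_{t<T}\sum_n\E R^{a_n(t)}(S_n(t))$ under a policy $\pi$, and $V^{(N)}_{\rm opt}$ for the supremum over policies of the upper limit. The \emph{configuration} at time $t$ is $M_t=\frac1N\sum_n\delta_{S_n(t)}$.

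We use the notation $\mu f=\int f\,d\mu$, $\osc f=\sup f-\inf f$ and $\bar\alpha=\min(\alpha,1-\alpha)$. For a signed measure $\mu$ of total mass zero, let $\|\mu\|=\sup_U|\mu(U)|$, so that $|\mu f|\le\|\mu\|\osc f$.

A \emph{rule} is a measurable map $a:\X\to[0,1]$ giving the probability of activation. Its kernel is $P_a=aP^1+(1-a)P^0$. The bandits are \emph{uniformly ergodic} if there are $B\ge1$ and $\rho\in(0,1)$ such that every rule satisfies
\begin{equation}\label{eq:erg}
\|\mu P_a^k\|\le B\rho^k\|\mu\|\qquad\text{for all $k\ge0$ and all $\mu$ of mass zero.}
\end{equation}
Then $P_a$ has a unique invariant law $m_a$.

\subsection{Indexability and threshold rules}

When activation is charged a price $\lambda$, the optimality equation of one bandit is
\begin{equation}\label{eq:bellman}
\gamma(\lambda)+h_\lambda=\max_{a\in\{0,1\}}\{R^a-\lambda a+P^ah_\lambda\}.
\end{equation}
The advantage of activation is $A_\lambda=R^1-R^0-\lambda+(P^1-P^0)h_\lambda$.

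\begin{definition}[Indexability]
The bandits are \emph{indexable}, with bounded measurable index $\nu$, if the following holds for each $\lambda\in I:=[\inf\nu,\sup\nu]$. Equation \eqref{eq:bellman} has a solution with $h_\lambda$ bounded and measurable, for which $A_\lambda\ge0$ on $\{\nu\ge\lambda\}$ and $A_\lambda\le0$ on $\{\nu\le\lambda\}$.
\end{definition}

WIP activates bandits by decreasing index and breaks ties uniformly at random. For $\tau=(\lambda,\theta)\in I\times[0,1]$, define the \emph{threshold rule}
\[
a_\tau=\one\{\nu>\lambda\}+\theta\,\one\{\nu=\lambda\},
\]
with kernel $P_\tau$ and invariant law $m_\tau$. These rules are totally ordered. Hence, for every probability measure $m$,
\begin{equation}\label{eq:order}
m|a_\tau-a_{\tau'}|=|ma_\tau-ma_{\tau'}|.
\end{equation}

\subsection{Whittle relaxation as a function of the budget}

Let $V^{(N)}_{\rm rel}(\beta)$ be the optimal reward when the expected number of active bandits is only required to have time average $\beta N$. Define
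\[
v(\beta)=\inf_{\lambda\in I}\{\gamma(\lambda)+\lambda\beta\},\qquad\beta\in\mathbb R.
\]
This function is concave and its slopes lie in $I$. The next lemma is proved in Appendix~\ref{apx:basic}.

\begin{lemma}\label{lem:relax}
Assume that the bandits are uniformly ergodic and indexable.
\begin{enumerate}[(i)]
\item For each $\beta\in[0,1]$ there is $\tau=(\lambda,\theta)$ with $m_\tau a_\tau=\beta$. For any such $\tau$, we have $V^{(N)}_{\rm rel}(\beta)/N=v(\beta)=\gamma(\lambda)+\lambda\beta$.
\item For all $x\in\X$ and $\lambda\in I$, we have $|A_\lambda(x)|\le W|\nu(x)-\lambda|$, where $W=1+B/(1-\rho)$.
\end{enumerate}
\end{lemma}

We fix $\tau^*=(\lambda^*,\theta^*)$ as in (i) for $\beta=\alpha$, and write $a^*$, $P_*$ and $m^*$ for its rule, kernel and invariant law. The rates will be expressed through
\[
D(\epsilon)=2v(\alpha)-v(\alpha+\epsilon)-v(\alpha-\epsilon),\qquad
J(\sigma)=v(\alpha)-\E\,v(\alpha+\sigma G)=\tfrac12\E D(\sigma|G|).
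\]
On $[0,\infty)$, both functions are convex and nondecreasing, and they vanish at $0$. Moreover $D$ is $|I|$-Lipschitz, where $|I|$ is the length of $I$.

\section{Main Results}\label{sec:main}

We first define the mean field dynamics and the guarded policy, and then state the rate theorem and its converse.

\subsection{Mean field dynamics and stability}

For a probability measure $m$, choose $\tau(m)$ with $ma_{\tau(m)}=\alpha$ and put $\phi(m)=mP_{\tau(m)}$. By \eqref{eq:order}, the choice does not matter. Let $\Phi_t$ be the $t$-th iterate of $\phi$. Note that $\phi(m^*)=m^*$.

Since $\|m(P_a-P_{a'})\|\le m|a-a'|$, equation \eqref{eq:order} gives the first of the inequalities
\begin{equation}\label{eq:lip}
\|\phi(m)-mP_\tau\|\le|ma_\tau-\alpha|,\qquad\|\phi(m)-\phi(m')\|\le2\|m-m'\|.
\end{equation}
The second follows from the first with $\tau=\tau(m')$.

\begin{definition}[Stability]
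The point $m^*$ is \emph{exponentially stable with radius} $r\in(0,1]$ if
\begin{equation}\label{eq:stab}
\|\Phi_t(m)-m^*\|\le B\rho^t\|m-m^*\|\qquad\text{for all $t\ge0$, whenever }\|m-m^*\|\le r.
\end{equation}
The case $r=1$ is global stability. We enlarge $B$ and $\rho$ if needed, so that they serve in both \eqref{eq:erg} and \eqref{eq:stab}.
\end{definition}

On a finite state space, our hypotheses follow from those of \cite{GGY}. There, $m^*$ is called singular if $m^*(\nu\ge\lambda)=\alpha$ for some $\lambda$. The next lemma is proved in Appendix~\ref{apx:basic}. In the non-singular case, its stability assertion is \cite[Lemma~C.5]{GGY}.

\begin{lemma}\label{lem:finite}
Let $\X$ be finite, and assume that every deterministic rule gives a single aperiodic class. Assume that the bandits are indexable with distinct indices, and that $\sup_m\|\Phi_t(m)-m^*\|\to0$. Then \eqref{eq:erg} holds, and \eqref{eq:stab} holds with $r=1$. Moreover, $v$ is affine near $\alpha$ if $m^*$ is non-singular, and has a kink at $\alpha$ otherwise.
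\end{lemma}

\subsection{The guarded policy}\label{ssec:guard}

We describe a step as follows. A rule $b_t$ is chosen, and each bandit independently \emph{proposes} to be active with probability $b_t(S_n(t))$. The smallest possible number of proposals is then overruled in order to meet the budget. A bandit is \emph{eligible} for this if it proposed the action that is in excess. There are two kinds of steps.
\begin{itemize}
\item In an \emph{index step}, $b_t=a_{\tau_t}$ with $\tau_t=(\lambda_t,\theta_t)$. Here $\lambda_t$ is the $\lceil\alpha N\rceil$-th largest current index and $M_ta_{\tau_t}=\alpha$. The overruled bandits are drawn uniformly among the eligible ones of index $\lambda_t$. This is exactly a step of WIP, and bandit $n$ is active with conditional probability $a_{\tau_t}(S_n(t))$.
\item In a \emph{recovery step}, $b_t=a^*$, and the eligible bandits with the largest labels $n$ are overruled.
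\end{itemize}
Let $\omega_t$ be the fraction of bandits that are overruled. We measure recent departures from $a^*$ by
\begin{equation}\label{eq:monitor}
u_t=M_t|b_t-a^*|+\omega_t,\qquad e_0=1,\qquad e_{t+1}=\rho e_t+u_t.
\end{equation}
\emph{Guarded WIP} works in blocks of $L$ steps, where $L$ is fixed in Appendix~\ref{apx:conc} as a function of $(B,\rho,r,\alpha)$. A block that starts at time $t$ consists of index steps if $Be_t\le r$, and of recovery steps otherwise.

\subsection{Convergence rate}

\begin{theorem}[Convergence rate theorem]\label{th:main}
Assume that:
\begin{enumerate}[(i)]
\item The bandits are uniformly ergodic and indexable.
\item $m^*$ is exponentially stable with radius $r$.
\end{enumerate}
Let $\pi$ be WIP if $r=1$, and guarded WIP if $r<1$. Then, for all $N\ge1$,
\[
0\le V^{(N)}_{\rm rel}(\alpha)-V^{(N)}_\pi\le N\,J\big(C/\sqrt N\big).
\]
The constant $C$ depends only on $(B,\rho)$ if $r=1$, and only on $(B,\rho,r,\alpha)$ otherwise.
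\end{theorem}

\begin{proof}[Sketch of proof]
The complete proof is in Appendices~\ref{apx:conc} and~\ref{apx:main}. Let $K_t=\sup_\tau|(M_t-m^*)a_\tau|$.
\begin{itemize}
\item The measure $M_t-m^*$ is the sum of a term of norm at most $Be_t$ and a noise term. The noise is of order $1/\sqrt N$ on a class of test functions that contains those WIP uses during a block.
\item Lemma~\ref{lem:transfer} produces a probability measure within $Be_t$ of $m^*$ that nearly agrees with $M_t$ on the functions used. Applying \eqref{eq:stab} to it shows that a block halves $e_t$, up to noise. Hence $\sqrt NK_t$ is sub-Gaussian.
\item The expected loss per bandit in an index step is at most $D(2WK_t)$.\qedhere
\end{itemize}
\end{proof}

The same function $J$ limits every policy, with no stability assumption.

\begin{theorem}[Converse theorem]\label{th:converse}
Assume that the bandits are uniformly ergodic and indexable, and that there are $w,p_0>0$ such that:
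\begin{itemize}
\item[(T)] $|A_\lambda(x)|\ge w|\nu(x)-\lambda|$ for all $x\in\X$ and $\lambda\in I$.
\item[(N)] Every measure $P^a(x,\cdot)$ gives mass at least $p_0$ to each of the sets $\{\nu\ge(\lambda^*+\sup\nu)/2\}$ and $\{\nu\le(\lambda^*+\inf\nu)/2\}$.
\end{itemize}
Then there is $c>0$, depending only on $(w,p_0,\alpha)$, such that for all $N\ge1$,
\[
V^{(N)}_{\rm rel}(\alpha)-V^{(N)}_{\rm opt}\ge N\,J\big(c/\sqrt N\big).
\]
\end{theorem}

\begin{proof}[Sketch of proof]
The complete proof is in Appendix~\ref{apx:converse}. We evaluate a policy at two prices $\lambda^*<\lambda$. The price $\lambda$ shows that a good policy activates few bandits whose index is below the midpoint, so nearly $\alpha N$ bandits lie above it. With a Gaussian probability, one transition pushes their number past $\alpha N$. Some of them must then be passive, which is a loss at the price $\lambda^*$.
\end{proof}

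On a finite state space, $A_\lambda(x)$ is continuous and piecewise affine in $\lambda$. The transversality condition (T) then holds as soon as each state has only one price at which both actions are optimal. The noise condition (N) holds if the transition matrices have positive entries.

\begin{corollary}\label{cor:rates}
Under the assumptions of Theorem~\ref{th:main}, the gap of $\pi$ satisfies the following.
\begin{enumerate}[(i)]
\item It is at most $C|I|\sqrt N$.
\item If $v$ is affine on $[\alpha-\epsilon,\alpha+\epsilon]$, it is at most $C|I|\sqrt N\exp(-N\epsilon^2/(2C^2))$.
\item If $D(\epsilon)=O(\epsilon^\kappa)$ as $\epsilon\downarrow0$, with $\kappa\ge1$, it is $O(N^{1-\kappa/2})$.
\end{enumerate}
If (T) and (N) also hold, the gap of $\pi$ and the optimal gap both satisfy the following.
\begin{enumerate}[(i)]\setcounter{enumi}{3}
\item They are exponentially small if and only if $v$ is affine near $\alpha$.
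\item If $D(\epsilon)=\Theta(\epsilon^\kappa)$ as $\epsilon\downarrow0$, they are $\Theta(N^{1-\kappa/2})$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (ii), use $D(s)\le|I|(s-\epsilon)^+$ and $\E(|G|-z)^+\le2e^{-z^2/2}$. Taking $\epsilon=0$ gives (i). In (iii), the bound on $D$ extends to all $\epsilon>0$ because $D$ is Lipschitz.

For the lower bounds, use $J(\sigma)\ge\frac12D(\epsilon)\PP(|G|\ge\epsilon/\sigma)$. The choice $\epsilon=\sigma$ gives (v). If $v$ is not affine near $\alpha$, then $D(\epsilon)>0$ for every $\epsilon>0$. Thus $\liminf_N\frac1N\log J(c/\sqrt N)\ge-\epsilon^2/(2c^2)$ for every $\epsilon>0$, which gives (iv).
\end{proof}

By Lemma~\ref{lem:finite}, part (ii) contains \cite[Theorem~3.2]{GGY}, and part (i) gives the rate conjectured for singular attractors in \cite[Section~4.2]{GGY}. A concave function is twice differentiable almost everywhere. So (iii) shows that, on any state space and outside a null set of budgets, stability implies a bounded gap.

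\begin{remark}\label{rem:ugap}
{\bf Uniform attraction.} If $v$ is affine near $\alpha$, the gap of WIP remains exponentially small when \eqref{eq:stab} is replaced by $\sup_m\|\Phi_t(m)-m^*\|\to0$. This is proved at the end of Appendix~\ref{apx:main}.
\end{remark}

\begin{remark}\label{rem:nonindex}
{\bf Non-indexable bandits.} Suppose only that \eqref{eq:bellman} has a bounded solution at one price $\lambda^*$, with advantage $A$. Suppose that the single rule $a^*=\one\{A>0\}+\theta^*\one\{A=0\}$ satisfies \eqref{eq:erg} and $m^*a^*=\alpha$. Define $\phi$ and the policies with $A$ in place of $\nu$. If \eqref{eq:stab} holds and $\min(\theta^*,1-\theta^*)\,m^*(A=0)>0$, the gap is exponentially small. This is the general-state analogue of the exponential rates of \cite{GGYLP,HongExp}, and it is also proved in Appendix~\ref{apx:main}.
\end{remark}

\section{Illustration: bandits with many states}\label{sec:examples}

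We give a class of bandits for which the hypotheses hold at every budget, and then read the rate from the stationary law of the index.

\subsection{Fast-mixing bandits}

\begin{proposition}\label{prop:fast}
Suppose that $\|P^a(x,\cdot)-P^{a'}(x',\cdot)\|\le\delta$ for all $x,x',a,a'$, where $0<\delta<1/2$. Then, for all rewards and all $\alpha$, the assumptions of Theorem~\ref{th:main} hold with $r=B=1$ and $\rho=2\delta$. Condition (T) holds with $w=(1-2\delta)/(1-\delta)$.
\end{proposition}

\begin{proof}
Every $P_a$ contracts $\|\cdot\|$ by the factor $\delta$, and $\|m(P_a-P_{a'})\|\le\delta\,m|a-a'|$. The proof of \eqref{eq:lip} then shows that $\phi$ is a $2\delta$-contraction.

The right side of \eqref{eq:bellman} contracts $\osc$ by the factor $\delta$, so there is a bounded solution for every real $\lambda$. Equation \eqref{eq:hdiff} below gives $\osc(h_\lambda-h_{\lambda'})\le|\lambda-\lambda'|/(1-\delta)$. Hence $A_\lambda(x)$ decreases in $\lambda$ at a rate between $w$ and $2-w$. Its unique zero $\nu(x)$ is measurable in $x$ and bounded by $\sup|A_0|/w$. This proves indexability and (T).
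\end{proof}

\subsection{The influence of the law of the index}

\begin{proposition}\label{prop:margin}
Let the assumptions of both theorems hold, and let $q>0$. Suppose that $m^*(\nu=\lambda^*)=0$ and that, for both signs, $m^*(0<\pm(\nu-\lambda^*)\le s)=\Theta(s^q)$ as $s\downarrow0$. Then the gap of $\pi$ and the optimal gap are $\Theta(N^{1/2-1/(2q)})$.
\end{proposition}

\begin{proof}
We use the function $\psi$ of Lemma~\ref{lem:dual}. By (T) and Lemma~\ref{lem:relax}(ii), $\psi(\lambda^*\pm s)$ lies between $w$ and $W$ times
\[
\int_0^sm^*\big(0<\pm(\nu-\lambda^*)\le y\big)\,dy=\Theta(s^{1+q}).
\]
Lemma~\ref{lem:dual} gives $D(\epsilon)=\Theta(\epsilon^{1+1/q})$, and Corollary~\ref{cor:rates}(v) applies.
\end{proof}

\paragraph{A continuous model.}
Let $\X=[0,1]$, $R^0=0$, $R^1(x)=x$ and $P^a(x,dy)=(1+\delta k^a(x,y))\,dy$, with $0<\delta<1/2$. Assume that $|k^a|\le1$, that $\int k^a(x,y)\,dy=0$, and that $k^a$ is $1$-Lipschitz in $x$. Proposition~\ref{prop:fast} applies. Since $\osc h_\lambda\le1/(1-\delta)$, the advantage $A_\lambda(x)$ increases in $x$ at a rate between $w$ and $2-w$. Thus $\nu$ is increasing and bi-Lipschitz. The kernels and $m^*$ have densities in $[1/2,3/2]$, so (N) holds and $q=1$. For every $\alpha$, the gap of WIP is therefore bounded, and no policy has a gap tending to zero.

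\paragraph{All polynomial rates.}
Keep these rewards and take $\X=[-1,1]$ and $\alpha=1/2$. Redraw the state at each step from the density $\frac q2|x|^{q-1}$. Then $\nu(x)=x$, and the gap is $\Theta(N^{1/2-1/(2q)})$. The exponent ranges over $(-\infty,1/2)$.

\paragraph{Onset of the exponential rate.}
Now redraw the state uniformly in $\{1/d,\dots,1\}$, with $d\ge3$ odd and $\alpha=1/2$. We may take $w=1$ and $p_0=1/4$, so $c$ and $C$ do not depend on $d$. The function $v$ has kinks of size $1/d$ at the points $1/d,\dots,(d-1)/d$. Hence $D(\epsilon)\le\epsilon^2$ for all $\epsilon$, and $D(\epsilon)=\Theta(\epsilon^2)$ on $[1/d,1]$, uniformly in $d$. The gap thus stays between two positive absolute constants for all $N\le d^2$. The exponential decay begins only when $N$ exceeds the order $d^2$.

\section{Conclusion and future work}

Under our hypotheses, the gap of WIP and the optimal gap are both determined by the shape of the relaxed value near $\alpha$, up to a constant factor in the scale $1/\sqrt N$. The exponential rate is the case in which this value is locally affine.

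Some questions remain. The constants $c$ and $C$ differ, so we obtain neither a leading constant nor a lower bound on $V^{(N)}_{\rm opt}-V^{(N)}_{\rm WIP}$. Condition \eqref{eq:erg} excludes unbounded queues and beliefs that evolve deterministically while passive. We have not treated the asynchronous model.

\begin{thebibliography}{99}
\bibitem{BKK} O.~Besbes, Y.~Kanoria and A.~Kumar. Dynamic resource allocation: algorithmic design principles and spectrum of achievable performances. arXiv:2205.09078.
\bibitem{GGY} N.~Gast, B.~Gaujal and C.~Yan. Exponential convergence rate for the asymptotic optimality of Whittle index policy. arXiv:2012.09064, 2020.
\bibitem{GGYLP} N.~Gast, B.~Gaujal and C.~Yan. LP-based policies for restless bandits: necessary and sufficient conditions for (exponentially fast) asymptotic optimality. arXiv:2106.10067.
\bibitem{GN} N.~Gast and D.~Narasimha. Model predictive control is almost optimal for restless bandits. \emph{Conference on Learning Theory}, 2025.
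\bibitem{HongID} Y.~Hong, Q.~Xie, Y.~Chen and W.~Wang. Unichain and aperiodicity are sufficient for asymptotic optimality of average-reward restless bandits. arXiv:2402.05689.
\bibitem{HongExp} Y.~Hong, Q.~Xie, Y.~Chen and W.~Wang. Achieving exponential asymptotic optimality in average-reward restless bandits without global attractor assumption. arXiv:2405.17882.
\bibitem{HongWC} Y.~Hong, X.~Zhang, Q.~Xie, Y.~Chen and W.~Wang. Achieving an $O(1/N)$ optimality gap in average-reward weakly-coupled MDPs. arXiv:2609.38132.
\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{McD} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, 148--188, 1989.
\bibitem{NM} J.~Ni\~no-Mora. Markovian restless bandits and index policies: a review. arXiv:2601.13045.
\bibitem{PT} C.~H. Papadimitriou and J.~N. Tsitsiklis. The complexity of optimal queuing network control. \emph{Math. Oper. Res.} 24:293--305, 1999.
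\bibitem{Verloop} I.~M. Verloop. Asymptotically optimal priority policies for indexable and nonindexable restless bandits. \emph{Ann. Appl. Probab.} 26:1947--1995, 2016.
\bibitem{Vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{WW} R.~R. Weber and G.~Weiss. On an index policy for restless bandits. \emph{J. Appl. Probab.} 27:637--648, 1990.
\bibitem{Whittle} P.~Whittle. Restless bandits: activity allocation in a changing world. \emph{J. Appl. Probab.} 25A:287--298, 1988.
\bibitem{YWY} C.~Yan, W.~Wang and L.~Ying. Achieving $\tilde O(1/N)$ optimality gap in restless bandits through Gaussian approximation. \emph{Advances in Neural Information Processing Systems}, 2025.
\end{thebibliography}

\appendix

\section{Proofs of Lemmas~\ref{lem:relax} and~\ref{lem:finite}}\label{apx:basic}

We start with the usual complementary slackness identity. Define the \emph{loss}
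\[
\ell_\lambda(x,a)=A_\lambda(x)^+-aA_\lambda(x)\ge0.
\]
Equation \eqref{eq:bellman} says that
\begin{equation}\label{eq:pointwise}
R^a-\lambda a+P^ah_\lambda-h_\lambda=\gamma(\lambda)-\ell_\lambda(\cdot,a).
\end{equation}
The terms in $h_\lambda$ telescope. So for any policy with average activation $\beta$, as $T\to\infty$,
\begin{equation}\label{eq:loss}
\frac1{NT}\sum_{t<T}\sum_n\E R^{a_n(t)}(S_n(t))=\gamma(\lambda)+\lambda\beta-\frac1{NT}\sum_{t<T}\sum_n\E\,\ell_\lambda(S_n(t),a_n(t))+o(1).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:relax}]
(i) The identity $m_a-m_{a'}=\sum_{k\ge0}m_a(P_a-P_{a'})P_{a'}^k$ gives $\|m_a-m_{a'}\|\le\frac B{1-\rho}m_a|a-a'|$. Hence $a\mapsto m_aa$ is continuous under pointwise convergence.

Put $f(\tau)=m_\tau a_\tau$ and $\lambda=\sup\{l\in I:f(l,1)\ge\beta\}$. This set contains $\inf\nu$. The rule $a_{(l,1)}$ tends to $a_{(\lambda,1)}$ as $l\uparrow\lambda$, and to $a_{(\lambda,0)}$ as $l\downarrow\lambda$. Also $a_{(\sup\nu,0)}=0$. Therefore $f(\lambda,0)\le\beta\le f(\lambda,1)$, and some $\theta$ has $f(\lambda,\theta)=\beta$.

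Using such a rule for each bandit is feasible for the relaxation and has zero loss at the price $\lambda$. By \eqref{eq:loss}, it earns $\gamma(\lambda)+\lambda\beta$ per bandit, while no feasible policy earns more than $v(\beta)$.

(ii) Write $A_\lambda^+-A_{\lambda'}^+=b\,(A_\lambda-A_{\lambda'})$ for a rule $b$, and let $f=h_\lambda-h_{\lambda'}$. Subtracting the two optimality equations gives
\begin{equation}\label{eq:hdiff}
\gamma(\lambda)-\gamma(\lambda')+f=(\lambda'-\lambda)b+P_bf.
\end{equation}
By iteration and \eqref{eq:erg}, $\osc f\le\frac B{1-\rho}|\lambda-\lambda'|$. Thus $|A_\lambda-A_{\lambda'}|\le W|\lambda-\lambda'|$. This does not use indexability. To conclude, take $\lambda'=\nu(x)$, for which $A_{\lambda'}(x)=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:finite}]
There is $k$ such that $P_{a'}^k$ has a positive column for each deterministic rule $a'$. Any rule $a$ satisfies $P_a\ge\frac12P_{a'}$ with $a'=\one\{a\ge1/2\}$. So the kernels $P_a^k$ satisfy Doeblin's condition with a common constant, which gives \eqref{eq:erg}.

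The map $\phi$ is affine on each of finitely many closed polytopes that cover the simplex \cite[Lemma~3.1]{GGY}. Choose $r_0>0$ smaller than every positive coordinate of $m^*$, and smaller than the distance from $m^*$ to every polytope that does not contain it. If $m^*+z$ is a probability measure with $\|z\|\le r_0$, then
\[
\phi(m^*+sz)-m^*=s\,\big(\phi(m^*+z)-m^*\big),\qquad s\in[0,1].
\]
Let $\epsilon_t=\sup_m\|\Phi_t(m)-m^*\|$. Since $\epsilon_t\to0$ and $\phi$ is Lipschitz, there is $r_1\in(0,r_0]$ such that orbits starting within $r_1$ of $m^*$ stay within $r_0$.

Any $m\ne m^*$ within $r_1$ of $m^*$ equals $m^*+sz$, where $\|z\|=r_1$, $s\le1$ and $m^*+z$ is a probability measure. Iterating the last display gives
\[
\|\Phi_t(m)-m^*\|\le(\epsilon_t/r_1)\|m-m^*\|.
\]
This also holds, trivially, if $\|m-m^*\|>r_1$. Choose $t$ with $\epsilon_t\le r_1/2$ and iterate, using \eqref{eq:lip} for the remaining steps. This proves \eqref{eq:stab} with $r=1$.

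Finally, by \cite[Lemma~B.2]{GGY}, the activation frequency of $a_{(\nu(x),\theta)}$ is strictly increasing in $\theta$. By Lemma~\ref{lem:relax}(i), $v$ is affine with slope $\nu(x)$ on the interval that this frequency sweeps. The fixed point is non-singular exactly when $0<\theta^*<1$, that is, when $\alpha$ is interior to such an interval. Otherwise two different slopes meet at $\alpha$.
\end{proof}

\section{Concentration of the empirical law of the index}\label{apx:conc}

In this appendix, $\nu$ is any bounded measurable function, and $a^*$ is a threshold rule whose invariant law satisfies $m^*a^*=\alpha$. We assume \eqref{eq:stab}, and we assume \eqref{eq:erg} only for $a^*$. The constants $c,C>0$ may change from line to line, and depend only on the parameters listed in Theorem~\ref{th:main}.

\begin{theorem}\label{th:conc}
Use WIP if $r=1$ and guarded WIP if $r<1$. Let $K_t=\sup_\tau|(M_t-m^*)a_\tau|$ at index steps, and $K_t=1$ at recovery steps. Then
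\[
\PP(K_t>s)\le2e^{-cNs^2}\qquad\text{for all $s\ge0$ and }t\ge L(2+\log_2N).
\]
\end{theorem}

The block length $L$ is the least positive integer such that
\begin{equation}\label{eq:L1}
\rho^L+B^2L\rho^{L-1}\le1/2
\end{equation}
and, if $r<1$, such that \eqref{eq:L2} below also holds. For WIP, blocks serve only in the analysis.

We call a nonnegative random variable $Z$ \emph{small} if $(\E Z^p)^{1/p}\le C\sqrt{p/N}$ for all $p\ge1$. Up to the constants, this is equivalent to $\PP(Z>s)\le2e^{-cNs^2}$ for all $s\ge0$ \cite[Proposition~2.5.2]{Vershynin}. A sum of boundedly many small variables is small, and so is the indicator of an event of probability at most $Ce^{-cN}$.

\subsection{Decomposition of the configuration}

At time $t$, draw for each bandit a next state for each of the two actions. Let $\widehat M_{t+1}$ be the configuration that would result if all proposals were accepted. Put $\xi_{t+1}=\widehat M_{t+1}-M_tP_{b_t}$ and $\chi_t=M_{t+1}-\widehat M_{t+1}$. Then
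\begin{equation}\label{eq:step}
M_{t+1}=M_tP_{b_t}+\xi_{t+1}+\chi_t,\qquad\|\chi_t\|\le\omega_t.
\end{equation}
Given the history before the proposals, $\xi_{t+1}$ is the centered empirical measure of $N$ independent points.

The measure $\zeta_t=M_t(P_{b_t}-P_*)+\chi_t$ has mass zero and norm at most $u_t$. Iterating \eqref{eq:step} gives
\[
M_t-m^*=(M_0-m^*)P_*^t+\sum_{k<t}\zeta_{t-1-k}P_*^k+\Xi_t,\qquad\Xi_t:=\sum_{k<t}\xi_{t-k}P_*^k.
\]
By \eqref{eq:erg} and \eqref{eq:monitor}, every bounded measurable $g$ therefore satisfies
\begin{equation}\label{eq:decomp}
|(M_t-m^*)g|\le Be_t\osc g+|\Xi_tg|.
\end{equation}
Note also that $u_t\le2$, so $0<e_t\le2/(1-\rho)$.

\subsection{A dimension-free bound on the noise}

Let $\F_0$ be the set of threshold rules. Let $\F_{k+1}=\{P_\tau f:f\in\F_k,\ \tau\in I\times[0,1]\}$, and $\F=\F_0\cup\dots\cup\F_L$. Define
\[
\CC=\{(f-y)^+:\ f\in\operatorname{conv}(\F\cup-\F),\ |y|\le1\},\qquad\|\mu\|_\CC=\sup_{g\in\CC}|\mu g|.
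\]
The class $\CC$ contains $\F$, and its functions take values in $[0,2]$.

Each threshold rule is a pointwise limit of rational convex combinations of the rules $\one\{\nu>y\}$, $y\in\mathbb Q$. The functions of $\F_k$ are affine in each of their rules. Hence $\CC$ has a countable subclass that is sequentially dense for bounded pointwise convergence, and the suprema below are measurable.

\begin{lemma}\label{lem:noise}
The variables $\|\xi_t\|_\CC$ and $\|\Xi_t\|_\CC$ are small, uniformly in $t$.
\end{lemma}

\begin{proof}
Let $\sigma_1,\dots,\sigma_N$ be independent uniform signs. For a class $\mathcal A$ of functions, put
\[
\Rad(\mathcal A)=\sup_{x_1,\dots,x_N}\E\sup_{f\in\mathcal A}\Big|\frac1N\sum_n\sigma_nf(x_n)\Big|.
\]
We use four standard facts \cite[Chapters~2, 4 and~6]{LT}.
\begin{enumerate}[(a)]
\item By Jensen's inequality, the expectation remains at most $\Rad(\mathcal A)$ if each $f(x_n)$ is replaced by $\mu_nf$, for probability measures $\mu_n$.
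\item By L\'evy's inequality, taking also the maximum over the partial sums $\sum_{n\le j}$ multiplies the expectation by at most $2$.
\item By the contraction principles, multiplying the summands by fixed numbers in $[0,1]$ does not increase the expectation, and $\Rad(\{f^+:f\in\mathcal A\})\le2\Rad(\mathcal A)$.
\item By symmetrization, a centered empirical measure $\xi$ of $N$ independent points satisfies $\E\sup_{f\in\mathcal A}|\xi f|\le2\Rad(\mathcal A)$.
\end{enumerate}

Sort the points by decreasing index. Then $\sum_n\sigma_na_\tau(x_n)f(x_n)$ is a convex combination of two partial sums of $\sum_n\sigma_nf(x_n)$. By (b), multiplying a class by all the rules $a_\tau$ at most doubles $\Rad$. The reverse order gives the same for the functions $1-a_\tau$. Thus $\Rad(\F_0)\le2/\sqrt N$.

Since $P_\tau f=a_\tau P^1f+(1-a_\tau)P^0f$, fact (a) now gives $\Rad(\F_{k+1})\le4\Rad(\F_k)$. Hence $\Rad(\F)\le4^{L+1}/\sqrt N$. Taking the symmetric convex hull does not change $\Rad$, and subtracting $y$ adds at most $1/\sqrt N$. By (c), $\Rad(\CC)\le4^{L+2}/\sqrt N$.

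Next let $\CC_k=\{P_*^kg-m^*g:g\in\CC\}$. For each $x$, write $P_*^k(x,\cdot)-m^*=s_x(\mu_x^+-\mu_x^-)$, where $\mu_x^\pm$ are probability measures and $0\le s_x\le B\rho^k$. By (a) and (c), $\Rad(\CC_k)\le2B\rho^k\Rad(\CC)$. The functions of $\CC_k$ are bounded by $2B\rho^k$.

As $\xi_t$ has mass zero, $\|\xi_tP_*^k\|_\CC=\sup_{f\in\CC_k}|\xi_tf|$. Changing one of the $N$ points changes this supremum by at most $4B\rho^k/N$. Apply (d) and the bounded differences inequality \cite{McD} conditionally on the past. They give
\[
\big(\E\|\xi_tP_*^k\|_\CC^p\big)^{1/p}\le C\rho^k\sqrt{p/N}.
\]
Take $k=0$ for the first claim. Sum over $k$ with Minkowski's inequality for the second.
\end{proof}

\subsection{Passing from test functions to total variation}

\begin{lemma}[Transfer]\label{lem:transfer}
Let $M$ be a probability measure, and let $e>0$ and $\eta\ge0$. Suppose that $(M-m^*)g\le e\osc g+\eta$ for all $g\in\CC$. Then, for any $f_1,\dots,f_k\in\F$ and any $\eta'>\eta$, there is a probability measure $m$ such that
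\[
\|m-m^*\|\le e\qquad\text{and}\qquad\max_j|(M-m)f_j|\le\eta'.
\]
\end{lemma}

\begin{proof}
If $e\ge1$, take $m=M$. Otherwise, let $\mathcal B$ be the convex set of probability measures within $e$ of $m^*$. By separation in $\mathbb R^k$,
\[
\inf_{m\in\mathcal B}\max_j|(M-m)f_j|=\sup_f\Big(Mf-\sup_{m\in\mathcal B}mf\Big),
\]
where $f$ ranges over the functions $\sum_js_jf_j$ with $\sum_j|s_j|\le1$.

Fix such an $f$. Choose $y\in[\inf f,\sup f]$ with $m^*(f<y)\le e\le m^*(f\le y)$, and let $g=(f-y)^+\in\CC$. Remove a mass $e$ from $m^*$, consisting of all of $\{f<y\}$ and a part of $\{f=y\}$. Put this mass at a point where $f$ is nearly maximal. The resulting measure lies in $\mathcal B$, so
\[
\sup_{m\in\mathcal B}mf\ge y+m^*g+e(\sup f-y).
\]
On the other hand, $f\le y+g$ and $\osc g\le\sup f-y$. The hypothesis gives
\[
Mf\le y+m^*g+e(\sup f-y)+\eta.
\]
The infimum above is therefore at most $\eta$.
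\end{proof}

\subsection{A block of index steps}

Define
\[
Z_t=\|\Xi_t\|_\CC+\sum_{s=t}^{t+L-1}\Big(\|\xi_{s+1}\|_\CC+\omega_s\one\{s\text{ is an index step}\}\Big).
\]
In an index step, the proportion of active proposals has conditional mean $\alpha$, and $\omega_s$ is at most its deviation from $\alpha$ plus $1/N$. By Hoeffding's inequality and Lemma~\ref{lem:noise}, $Z_t$ is small.

\begin{lemma}\label{lem:block}
If a block of index steps starts at time $t$, then for $0\le j\le L$,
\[
e_{t+j}\le(\rho^j+B^2j\rho^{j-1})\,e_t+2^{j+1}Z_t.
\]
\end{lemma}

\begin{proof}
We argue for a fixed realization. Let $Q_{i,j}=P_{\tau_{t+i}}\cdots P_{\tau_{t+j-1}}$, with $Q_{j,j}$ the identity. For $i\le j<L$ and every $\tau$, the function $Q_{i,j}a_\tau$ belongs to $\F$. So \eqref{eq:step} gives
\begin{equation}\label{eq:window}
|(M_{t+j}-M_tQ_{0,j})a_\tau|\le Z_t-\|\Xi_t\|_\CC.
\end{equation}

Fix $z>Z_t$. By \eqref{eq:decomp}, Lemma~\ref{lem:transfer} applies to $M_t$ with $e=Be_t$ and $\eta=\|\Xi_t\|_\CC$. Use it with $\eta'=\eta+z-Z_t$ and the $2L$ functions $Q_{0,j}a_{\tau_{t+j}}$ and $Q_{0,j}a^*$, $j<L$. We obtain $m$ with $\|m-m^*\|\le Be_t$ such that the measures $m_j=mQ_{0,j}$ satisfy
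\[
|m_ja_{\tau_{t+j}}-\alpha|\le z,\qquad|(M_{t+j}-m_j)a^*|\le z\qquad(j<L).
\]
By \eqref{eq:lip}, the first inequality gives $\|m_{j+1}-\phi(m_j)\|\le z$, and then $\|m_j-\Phi_j(m)\|\le(2^j-1)z$.

Condition \eqref{eq:stab} applies to $m$, because either $r=1$ or the guard ensures $Be_t\le r$. With \eqref{eq:order}, we obtain
\[
M_{t+j}|a_{\tau_{t+j}}-a^*|=|(M_{t+j}-m^*)a^*|\le B^2\rho^je_t+2^jz.
\]
Let $z\downarrow Z_t$ and add $\omega_{t+j}\le Z_t$. This gives $u_{t+j}\le B^2\rho^je_t+(2^j+1)Z_t$. Substituting into \eqref{eq:monitor} proves the lemma.
\end{proof}

\subsection{A block of recovery steps}

Here $r<1$. Put $\varepsilon=\bar\alpha(1-\rho)r/(6B)$ and $k_0=\lfloor1/\varepsilon-2/\bar\alpha\rfloor$. Let $T_0$ be the least integer with $B\rho^{T_0}\le\varepsilon/2$. The second requirement on $L$ is
\begin{equation}\label{eq:L2}
\frac{2\rho^{L-k_0T_0}}{1-\rho}\le\frac r{2B}.
\end{equation}

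\begin{lemma}\label{lem:recovery}
Given any history after which a recovery block starts at time $t$, we have $Be_{t+L}\le r$ with probability at least $1-Ce^{-cN}$.
\end{lemma}

\begin{proof}
We may assume that $N\ge\varepsilon^{-2}$. Suppose that the number of active proposals among bandits $1,\dots,n$ is within $\bar\alpha(N-n)$ of $\alpha n$. These bandits then make at most $\lfloor\alpha N\rfloor$ active and at most $N-\lceil\alpha N\rceil$ passive proposals, so none of them is overruled.

Divide the lowest labels into $k_0$ consecutive groups of size $n_0=\lfloor\varepsilon N\rfloor$. Say that group $j$ \emph{starts} at time $t+(j-1)T_0$. From that time, run a copy of the group that uses the same randomness and always follows its proposals. Given the history at the start, the copies are independent chains with kernel $P_*$.

After $T_0$ steps, each copy proposes to be active with a probability within $\varepsilon/2$ of $\alpha$. By Hoeffding's inequality, the following holds outside an event of probability $2k_0Le^{-n_0\varepsilon^2/2}$. At each time of the block, every copied group of age at least $T_0$ makes a number of active proposals within $\varepsilon n_0$ of $\alpha n_0$.

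In that case, we show by induction on time that no started group is overruled. By the induction hypothesis, the started groups agree with their copies. At most one of them is younger than $T_0$. If they contain $n$ bandits, their number of active proposals is thus within $2\varepsilon N$ of $\alpha n$. Moreover $n\le(1-2\varepsilon/\bar\alpha)N$, so $2\varepsilon N\le\bar\alpha(N-n)$. The first paragraph completes the induction.

The groups contain all but at most $(2\varepsilon/\bar\alpha+\varepsilon)N+1/\varepsilon\le3\varepsilon N/\bar\alpha$ bandits. Hence $u_s=\omega_s\le3\varepsilon/\bar\alpha$ for $t+k_0T_0\le s<t+L$, and
\[
e_{t+L}\le\frac{2\rho^{L-k_0T_0}}{1-\rho}+\frac{3\varepsilon}{\bar\alpha(1-\rho)}\le\frac rB.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:conc}}

For $t\in L\mathbb N$, let $Y_t$ be the indicator that a recovery block starts at $t$. Under WIP, $Y_t=0$. Under guarded WIP, Lemma~\ref{lem:block} and \eqref{eq:L1} show that an index block is followed by another one unless $2^{L+1}BZ_t>r/2$. Together with Lemma~\ref{lem:recovery}, this gives $\PP(Y_{t+L}=1)\le Ce^{-cN}$. So $Y_t$ is small for $t\ge L$.

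For both policies,
\[
e_{t+L}\le\tfrac12e_t+2^{L+1}Z_t+\frac{2Y_t}{1-\rho}.
\]
Take $L^p$ norms and iterate from $t=L$. For $k\ge1$, this gives
\[
(\E e_{kL}^p)^{1/p}\le\frac{2^{2-k}}{1-\rho}+C\sqrt{p/N}.
\]
Thus $e_{kL}$ is small when $k\ge1+\log_2N$. For $t$ in the block that starts at $kL$, inequality \eqref{eq:decomp} and Lemma~\ref{lem:block} give
\[
K_t\le C(e_{kL}+Z_{kL})+\|\Xi_t\|_\CC+Y_{kL}.
\]
The right side is small, which proves the theorem.\qed

\section{Proof of Theorem~\ref{th:main}}\label{apx:main}

\subsection{A dual formula for the second difference}

\begin{lemma}\label{lem:dual}
For $\lambda\in I$, let $\psi(\lambda)=\gamma(\lambda)+\lambda\alpha-v(\alpha)$. Then $\psi(\lambda)=m^*(|a_\tau-a^*|\,|A_\lambda|)$ for every $\tau=(\lambda,\theta)$. Moreover, for $\epsilon\ge0$,
\[
\tfrac12D(\epsilon)\le\sup_{\lambda\in I}\big\{\epsilon|\lambda-\lambda^*|-\psi(\lambda)\big\}\le D(\epsilon).
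\]
\end{lemma}

\begin{proof}
Average \eqref{eq:pointwise} over the state with law $m^*$ and the action with rule $a^*$. The mean reward is $v(\alpha)$, so $\psi(\lambda)=m^*(A_\lambda^+-a^*A_\lambda)$. The integrand is nonnegative and equals $(a_\tau-a^*)A_\lambda$, which proves the first claim.

Let $D_\pm=\sup_{\lambda\in I}\{\pm\epsilon(\lambda-\lambda^*)-\psi(\lambda)\}$. These numbers are nonnegative because $\psi(\lambda^*)=0$. By the definition of $v$, we have $v(\alpha\mp\epsilon)=v(\alpha)\mp\lambda^*\epsilon-D_\pm$. So $D(\epsilon)=D_++D_-$, while the supremum in the statement is $\max(D_+,D_-)$.
\end{proof}

\subsection{Conclusion of the proof}

By \eqref{eq:loss} at the price $\lambda^*$, the gap is nonnegative. It remains to bound the expected loss per bandit at all large times $t$.

Consider an index step. Given the states and the past, the expected loss per bandit is $M_t(|a_{\tau_t}-a^*|\,|A_{\lambda^*}|)$. Where the two rules differ, $\nu$ lies between $\lambda^*$ and $\lambda_t$. There, Lemma~\ref{lem:relax}(ii) bounds both $|A_{\lambda^*}|$ and $|A_{\lambda_t}|$ by $W|\lambda_t-\lambda^*|$. Since $M_ta_{\tau_t}=m^*a^*=\alpha$, equation \eqref{eq:order} gives
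\[
M_t|a_{\tau_t}-a^*|\le K_t,\qquad m^*|a_{\tau_t}-a^*|\le K_t.
\]
Hence the expected loss and $\psi(\lambda_t)$ are both at most $WK_t|\lambda_t-\lambda^*|$. By Lemma~\ref{lem:dual},
\[
D(2WK_t)\ge2WK_t|\lambda_t-\lambda^*|-\psi(\lambda_t)\ge WK_t|\lambda_t-\lambda^*|.
\]
The expected loss is therefore at most $D(2WK_t)$.

In a recovery step, the loss is at most $W\sup_{\lambda\in I}|\lambda-\lambda^*|$. Since $\psi(\lambda)\le W|\lambda-\lambda^*|$, Lemma~\ref{lem:dual} bounds this by $D(2W)=D(2WK_t)$ as well.

The inequality $(z+s)^2/2\le z^2+s^2$ gives $\PP(|G|>z)\ge e^{-z^2}/\sqrt2$ for $z\ge0$. Let $c$ be the constant of Theorem~\ref{th:conc}, and put $C_0=2W/\sqrt c$. For large $t$ and all $s\ge0$,
\[
\PP(2WK_t>s)\le3\,\PP\big(C_0|G|/\sqrt N>s\big).
\]
Integrate against $dD(s)$. Since $J$ is convex and $J(0)=0$, we obtain
\[
\E D(2WK_t)\le6J\big(C_0/\sqrt N\big)\le J\big(6C_0/\sqrt N\big).
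\]
This proves the theorem with $C=6C_0$.\qed

\subsection{Proofs of Remarks~\ref{rem:ugap} and~\ref{rem:nonindex}}

For Remark~\ref{rem:ugap}, let $\epsilon>0$ satisfy $D(\epsilon)=0$. Choose $j$ with $\sup_m\|\Phi_j(m)-m^*\|\le\epsilon/(4W)$, and set $L=j+1$. Inequalities \eqref{eq:window} and \eqref{eq:lip} give $\|M_tQ_{0,j}-\Phi_j(M_t)\|\le(2^j-1)Z_t$. Thus $K_{t+j}\le\epsilon/(4W)+2^jZ_t$. The proof that $Z_t$ is small does not use \eqref{eq:stab}. So the bounded variable $D(2WK_{t+j})$ vanishes outside an event of exponentially small probability.

For Remark~\ref{rem:nonindex}, equation \eqref{eq:loss} shows that the relaxed value is $N(\gamma(\lambda^*)+\lambda^*\alpha)$, attained by $a^*$. Let $\eta=\min(\theta^*,1-\theta^*)\,m^*(A=0)$. If $K_t<\eta$, then $t$ is an index step and $M_t(A>0)<\alpha<M_t(A\ge0)$, so its loss is zero. Theorem~\ref{th:conc} with $\nu=A$ bounds the gap by $2N\sup|A|\,e^{-cN\eta^2}$.\qed

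\section{Proof of Theorem~\ref{th:converse}}\label{apx:converse}

\subsection{A lower bound on one-step fluctuations}

\begin{lemma}\label{lem:anti}
Let $X$ be the average of $N$ independent Bernoulli variables with parameters $p_n\ge p_0$. Let $\beta\in\{\alpha,1-\alpha\}$ and $s\ge0$. If $\E X\ge\beta-s$, then
\[
\E(X-\beta)^+\ge F(s):=\frac{\bar\alpha}{2\sqrt N}\exp\Big(-\frac{2Ns^2+8}{p_0\bar\alpha^2}\Big).
\]
\end{lemma}

\begin{proof}
Let $h=\min\{1,(s+2/\sqrt N)/\bar\alpha\}$. Let $\PP'$ be the law with parameters $p_n+h(1-p_n)$, and let $\Omega$ be the event $\{X\ge\beta+\bar\alpha/\sqrt N\}$.

If $h=1$, then $\PP'(\Omega)=1$. Otherwise $\E'X\ge\beta-s+h(1-\beta)\ge\beta+2/\sqrt N$, and Chebyshev's inequality gives $\PP'(\Omega)\ge3/4$. The likelihood ratio has second moment
\[
\prod_n\Big(1+h^2\frac{1-p_n}{p_n}\Big)\le e^{Nh^2/p_0}.
\]
By the Cauchy--Schwarz inequality, $\PP(\Omega)\ge\frac9{16}e^{-Nh^2/p_0}$. Finally, $Nh^2\le(2Ns^2+8)/\bar\alpha^2$.
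\end{proof}

\subsection{Conclusion of the proof}

Fix a policy. Let $\Gamma\ge0$ be $v(\alpha)$ minus the upper limit of its average reward per bandit, and take a sequence of horizons that attains this upper limit. By \eqref{eq:loss}, the average loss per bandit at any price $\lambda\in I$ tends to $\psi(\lambda)+\Gamma$ along this sequence.

Let $\lambda\in I$ with $\delta=\lambda-\lambda^*>0$, and put $U=\{\nu\ge\lambda^*+\delta/2\}$. Let $x_t$ be the fraction of bandits that are active and outside $U$. Let $y_t$ be the fraction that are passive and in $U$.

By (T), each bandit of the first kind loses at least $w\delta/2$ at the price $\lambda$. Each bandit of the second kind loses at least $w\delta/2$ at the price $\lambda^*$. Passing to a subsequence, the time averages of $\E x_t$ and $\E y_t$ have limits that satisfy
\begin{equation}\label{eq:xy}
\bar x\le\frac{2(\psi(\lambda)+\Gamma)}{w\delta},\qquad\bar y\le\frac{2\Gamma}{w\delta}.
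\end{equation}

Let $N\alpha_t$ be the budget at time $t\ge1$, so that $M_t(U)-\alpha_t=y_t-x_t$. Let $\mathcal H$ be the history up to and including the actions at time $t-1$. Given $\mathcal H$, the variable $M_t(U)$ is an average of independent Bernoulli variables, whose parameters are at least $p_0$ by (N). Its mean is at least $\alpha-\E[x_t\mid\mathcal H]$.

The budget $\alpha_t$ is independent of $(\mathcal H,M_t)$ and has mean $\alpha$. Jensen's inequality and Lemma~\ref{lem:anti} therefore give, for every $s>0$,
\[
\E[y_t\mid\mathcal H]\ge\E[(M_t(U)-\alpha)^+\mid\mathcal H]\ge F(s)\Big(1-\frac{\E[x_t\mid\mathcal H]}s\Big).
\]
Indeed, the lemma applies if $\E[x_t\mid\mathcal H]\le s$, and the right side is negative otherwise. Thus $\bar y\ge F(s)(1-\bar x/s)$. With \eqref{eq:xy}, this becomes
\[
\frac{ws}2|\lambda-\lambda^*|-\psi(\lambda)\le\Big(1+\frac s{F(s)}\Big)\Gamma.
\]
The same inequality holds for $\lambda<\lambda^*$: take $U=\{\nu\le(\lambda+\lambda^*)/2\}$, exchange the two actions and replace $\alpha$ by $1-\alpha$. It is trivial for $\lambda=\lambda^*$.

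Now take the supremum over $\lambda$, apply Lemma~\ref{lem:dual} and put $s=z/\sqrt N$. There is $C_1\ge1$, depending only on $(p_0,\alpha)$, such that
\[
D\Big(\frac{wz}{2\sqrt N}\Big)\le C_1e^{C_1z^2}\,\Gamma\qquad\text{for all }z\ge0.
\]
Substitute $z=|G|/(2\sqrt{C_1})$ and use $\E e^{G^2/4}=\sqrt2$. This gives $J\big(w/(4\sqrt{C_1N})\big)\le C_1\Gamma$. By the convexity of $J$, we conclude that $\Gamma\ge J(c/\sqrt N)$ with $c=w/(4C_1^{3/2})$. Since the policy was arbitrary, the theorem follows.\qed

\end{document}
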